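# APPROXIMATING ALL DISTANCES OF A CONSENSUS PARTITION WITHIN 7/6 + ε

Claude

*Autonomous unpublished manuscript*

The best of $k$ given set-partitions is a factor-2 approximation to their median partition. We lower the factor to $7/6+\varepsilon$ and make it hold for each of the $k$ distances separately. Suppose that bounds $r_1,\dots,r_k$ are given, and that some partition is within distance $r_i$ of the $i$-th input for every $i$. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a partition within $(7/6+\varepsilon)r_i$ of the $i$-th input for every $i$. The same ratio follows for the largest distance, and for any monotone norm of the distances given by a value and subgradient oracle. For the sum of the distances the algorithm is deterministic. The numbers of inputs and clusters are unrestricted.

*Keywords*: consensus clustering; median partition; center partition; local search

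## 1. Introduction

When several experiments cluster the same genes, one would like a single partition that represents them all. Filkov and Skiena [1] used the median partition for this purpose, and proved that the best input approximates it within a factor of 2. Later algorithms have much smaller ratios, but they control only the sum of the distances. A small sum can conceal an experiment that is represented badly.

The factor 2 holds in a stronger sense. Fix any target partition, and take the input closest to it. By the triangle inequality, this input is at most twice as far from *each* input as the target is. Our main result improves the factor in this stronger sense.

The contributions are as follows.

- We meet any feasible list of distance bounds within a factor of $7/6+\varepsilon$, in randomized polynomial time for fixed $\varepsilon$ (Theorem 2).
- We deduce the same ratio for every monotone norm of the distances, given an oracle for the norm (Corollary 2). This includes the center objective.
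- The main tool is a local search that creates several blocks in one move. By itself it is a deterministic $(7/6+\varepsilon)$-approximation for the median (Theorem 1).

Section 2 fixes notation, and Section 3 states the problems and reviews earlier work. The local search is analyzed in Section 4 and extended to all distances in Section 5. Section 6 discusses limitations.

## 2. Comparing Partitions

Let $\pi_1,\dots,\pi_k$ be partitions of a set of $n$ elements, and write $\pi(v)$ for the block of $\pi$ containing $v$. The distance $d(\pi,\pi')$ is the number of unordered pairs co-clustered in exactly one of $\pi,\pi'$. It is a metric.

For a probability vector $\mu$, put $S(\pi)=\sum_i\mu_i d(\pi,\pi_i)$. Let $p_{uv}$ be the total weight of the inputs that co-cluster $u$ and $v$, and let $w_{uv}=2p_{uv}-1$. A pair contributes $1-p_{uv}$ to $S$ when together and $p_{uv}$ when apart. Since each input is transitive,

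$$p_{uv'}\ge p_{uv}+p_{vv'}-1=(w_{uv}+w_{vv'})/2. \tag{1}$$

Let $\phi_i(v)$ be the unit vector, with coordinates indexed by the blocks of $\pi_i$, that indicates $\pi_i(v)$. Write $\phi_i(Y)=\sum_{v\in Y}\phi_i(v)$. If $\pi_i$ co-clusters $e_i$ pairs, then

$$d(\pi,\pi_i)=e_i+\sum_{Y\in\pi}\Big(\tfrac12|Y|^2+\tfrac12|Y|-\|\phi_i(Y)\|^2\Big). \tag{2}$$

A *move* $M$ from a partition $L$ takes a set $F_M$ of elements out of their blocks and divides it into new blocks, producing $L'$. Its *gain* is $g(M)=S(L)-S(L')$ and its *size* is $|M|=d(L,L')$, so $g(M)\le |M|$. Its *$\eta$-gain* is $g(M)-\eta|M|$.

## 3. Simultaneous Consensus Clustering

The median partition problem, **CC**, is to minimize $\sum_i d(\pi,\pi_i)$. The center problem is to minimize $\max_i d(\pi,\pi_i)$. We treat both through the following problem.

SIMULTANEOUS CONSENSUS (SC): *Given partitions $\pi_1,\dots,\pi_k$ and integers $r_1,\dots,r_k\ge0$ such that some partition $O$ has $d(O,\pi_i)\le r_i$ for all $i$, find a partition $\pi$ with $d(\pi,\pi_i)\le\alpha r_i$ for all $i$.*

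We call $\alpha$ the approximation factor.

CC is APX-hard already for three inputs [2]. Ailon, Charikar and Newman [3] obtained the ratio $4/3$, and van Zuylen and Williamson [4] made it deterministic. The smallest published ratio we know of is $1.21+\varepsilon$, achieved by a randomized linear-time algorithm of Azgor et al. [5]. For the center problem, Das and Kumar [6] were the first to go below 2. These last two papers are the closest to ours.

Several of our tools come from elsewhere. Local search by inserting a whole cluster was developed for correlation clustering by Cohen-Addad et al. [7]. Offsetting the bad cases of one method with a random input is an idea of [3], and our threshold selections resemble those of Kleinberg and Tardos [8]. Estimating a centroid from a small sample is due to Inaba, Katoh and Imai [9]. Section 5 adapts the closest-string method of Li, Ma and Wang [10], the preclustering of Cohen-Addad et al. [11], and the exhaustive sampling of Arora, Karger and Karpinski [12]. Its reweighting of the inputs follows the usual potential method for packing problems [13].

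## 4. Block Moves

### 4.1. *A Factor-(7/6 + ε) Approximation*

Fix a rational $\eta\in(0,1]$ and an upper bound $B\ge1$ on the sizes of the input blocks. Put $t=\lceil1/\eta\rceil$ and $m=5B/\eta$. Throughout this section, $L$ is a partition whose blocks have size at most $m$. A move is *admissible* if $|F_M|\le600m$ and its new blocks have size at most $m$. An admissible move has size at most $1200m^2$.

Let $\phi(v)$ be the concatenation of the vectors $\sqrt{\mu_i}\,\phi_i(v)$ and of $\sqrt\eta$ times the unit vector indicating $L(v)$. Only inner products of these vectors are needed. A *sample vector* has the form $(s/t)\sum_{l=1}^t\phi(v_l)$, where $s\in\{0,\dots,n\}$ and the $v_l$ are elements.

**Algorithm 1.** Best-Block-Move (BBM)

(1) Create an old bin with center $\phi(A)$ for each $A\in L$, and $n$ new bins with center $0$.

(2) In every possible way, subtract sample vectors from at most $t$ old centers and add sample vectors to at most $t$ new centers.

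(3) For each such choice, assign every element to its own old bin or to a new bin. Allow at most $m$ elements in each new bin, and at most $600m$ in all new bins together. Writing $\pi$ for the resulting partition and $c_Y$ for the center of bin $Y$, minimize

$$S(\pi)+\eta\,d(\pi,L)+\sum_{\text{bins }Y}\|\phi(Y)-c_Y\|^2. \tag{3}$$

(4) Return the move of largest $\eta$-gain among those found.

By Eq. (2), the terms $\|\phi(Y)\|^2$ cancel in Eq. (3). What remains is a linear assignment cost plus convex functions of the bin sizes. Step 3 is therefore a minimum-cost flow problem, and BBM solves $n^{O(t^2)}$ of them.

**Theorem 1.** *For every fixed $\varepsilon>0$, repeated application of BBM, with a suitable constant $\eta$, is a deterministic polynomial-time $(7/6+\varepsilon)$-approximation for CC.*

Three lemmas give the proof. The first exhibits moves of large total gain, and the other two show that BBM can compete with them.

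### 4.2. *Test Moves*

In the rest of Section 4, $O$ minimizes $S$. A *cell* is a nonempty set $K=A\cap C$ with $A\in L$ and $C\in O$. Its *share* is $\rho_K=|K|/|C|$. It is *thick* if $\rho_K\ge1/600$, and *thin* otherwise.

Let $\beta_K$ be the average of $w$ over $K\times(C\setminus K)$, with $\beta_K=1$ if $K=C$. Splitting $K$ from $C$ cannot improve $O$, so $\beta_K\ge0$. Put

$$\gamma_K=\max\{0,\;0.28-0.8\beta_K\}\le0.28 .$$

We define two random families of moves from $L$.

*First family.* Draw $i$ from $\mu$, and independently draw a uniform representative of each cell. For each $X\in\pi_i$, let $Y_X$ be the union of the cells whose representatives lie in $X$. Include the move that makes $Y_X$ a block.

*Second family.* We first form *selections* of blocks of $O$.

- For each $A\in L$, draw $\xi$ uniformly from $(0,1)$. Select together all $C\in O$ for which $A\cap C$ is a thick cell of share greater than $\xi$.
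- For each thin cell $K\subseteq C$, select $C$ alone with probability $\rho_K$.

Each nonempty selection gives one move. In it, every cell $K$ of a selected block stays in place with probability $\gamma_K$, independently. The remaining part of each selected block becomes a new block.

Let $z_M$ be the expected number of occurrences of $M$ in the first family, plus five times the expected number in the second. Each $C\in O$ is selected once in expectation, so $\sum_Mz_M\le6n$.

**Lemma 1.** $\sum_M z_M\,g(M)\ge6S(L)-7S(O)$.

**Proof.** No test move splits a cell. Classify the pairs in different cells as $\mathcal A$ (together only in $L$), $\mathcal B$ (together only in $O$) and $\mathcal N$ (together in neither). All pairs between two given cells are treated alike, so in this proof we replace $p$ and $w$ by their averages over each pair of cells. We have

$$S(L)-S(O)=\sum_{\mathcal B}w-\sum_{\mathcal A}w,\qquad S(O)\ge\sum_{\mathcal A}p+\sum_{\mathcal B}(1-p)+\sum_{\mathcal N}p .$$

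In the first family, a pair in $\mathcal B\cup\mathcal N$ is joined with probability $p$. With probability $1-p$, a pair in $\mathcal A$ is broken by two moves, and otherwise by none.

For distinct $C,C'\in O$, list the blocks $A_1,A_2,\dots$ of $L$ that meet both. Let $t_j$ be the smaller of the shares of $A_j\cap C$ and $A_j\cap C'$. The expected number of selections containing both $C$ and $C'$ is

$$\tau=\sum_{j:\,t_j\ge1/600}t_j .$$

Put $\sigma=1-\tau$. Consider a pair whose cells have staying probabilities $\gamma,\gamma'$. If it is in $\mathcal B$, the second family joins it $(1-\gamma)(1-\gamma')$ times in expectation. If it is in $\mathcal A$, between $C$ and $C'$, the second family breaks it

$$\sigma(2-\gamma-\gamma')+\tau(1-\gamma\gamma')=1+T$$

times in expectation, where $T=\sigma(1-\gamma-\gamma')-\tau\gamma\gamma'$.

Substituting $p=(1+w)/2$ gives

$$\sum_Mz_Mg(M)-6\big(S(L)-S(O)\big)+S(O)\ \ge\ \sum_{\mathcal A}f_{\mathcal A}+\sum_{\mathcal B}f_{\mathcal B}+\sum_{\mathcal N}2p^2, \tag{4}$$

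with

$$f_{\mathcal A}=\tfrac12+\tfrac12w+w^2-5Tw,\qquad f_{\mathcal B}=\tfrac12(1-w)^2-5(\gamma+\gamma'-\gamma\gamma')w .$$

We show that the right side of (4) is nonnegative.

*Pairs in $\mathcal B$.* Since $w\ge-(1-w)^2/4$ and $5\gamma\gamma'\le0.4$,

$$f_{\mathcal B}\ge\Big[\tfrac15(1-w)^2-5\gamma w\Big]+\Big[\tfrac15(1-w)^2-5\gamma'w\Big].$$

Assign each bracket to the corresponding cell. By convexity, the brackets assigned to $K$ have average at least $\tfrac15(1-\beta_K)^2-5\gamma_K\beta_K$. This is nonnegative if $\gamma_K=0$. Otherwise it equals $(21\beta_K^2-9\beta_K+1)/5$, which is positive.

*Easy pairs in $\mathcal A$.* If $w\le0$, then $5T\ge-0.4$ gives $f_{\mathcal A}\ge\frac12+0.9w+w^2>0$. For $w>0$, put $a=\frac58+\frac34w$. Then

$$\tfrac12+\tfrac12w+w^2=a^2+\tfrac7{64}(1-2w)^2\ge a^2\ge\tfrac{15}8w .$$

As $T\le\sigma$, we get $f_{\mathcal A}\ge0$ whenever $\sigma\le1/3$.

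*The remaining pairs in $\mathcal A$.* Fix $C,C'$ with $\sigma>1/3$, and put $s=\sigma-1/300\ge0.99\sigma$. Any one or two of the numbers $t_j$ sum to at most $\tau+1/300=1-s$.

Take an index $j$ for which the cells $K=A_j\cap C$ and $K'=A_j\cap C'$ have $w>0$ between them. Suppose that $\rho_K=t_j$; otherwise exchange the roles of $C$ and $C'$ for this index. The rectangle $K'\times(C\setminus K)$ lies in $\mathcal N$ and has $|K||K'|(1-t_j)/t_j$ pairs. By (1), its average $p$ is at least $(w+\beta_K)/2$. Its average of $2p^2$ is therefore at least $b^2$, where $b=(w+\beta_K)/\sqrt2$.

From each term $2p^2$ of this rectangle take the fraction

$$\omega_j=\frac{s}{1-s}\cdot\frac{t_j}{1-t_j}\le\frac{t_j}{1-s},$$

and spread the total evenly over $K\times K'$. A pair in $\mathcal N$ can lie in the rectangle of $j$ only if one of its elements is in $A_j$. It thus lies in at most two rectangles, and gives up a total fraction of at most 1.

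Each pair of $K\times K'$ receives at least $sb^2/(1-s)$. By the Cauchy–Schwarz and AM–GM inequalities,

$$
\begin{aligned}
a^2+\frac{s}{1-s}b^2&\ge s(a+b)^2
\ge4sw\Big(\frac58+\frac{\beta_K}{\sqrt2}\Big)\Big(\frac34+\frac1{\sqrt2}\Big)\\
&\ge0.99\,\sigma w\,(3.64+4.12\beta_K)\ge\sigma w\,(3.6+4\beta_K)\\
&\ge5\sigma(1-\gamma_K)w\ge5Tw .
\end{aligned}
$$

After these transfers, every term for $\mathcal A$ and $\mathcal N$ is nonnegative. □

### 4.3. *Finding a Good Move*

For a union of cells $F$, define $\kappa(F)$ by summing over the ordered pairs $(u,v)$ of $F$. Count $1-p_{uv}$ if $u$ and $v$ share a cell, and 1 otherwise.

**Lemma 2.** *For an absolute constant $c_0$,*

$$\sum_Mz_M\big(|M|+\kappa(F_M)\big)\le c_0\big(S(L)+S(O)\big).$$

*Inadmissible moves account for at most an $\eta$ fraction of $\sum_Mz_M|M|$.*

**Proof.** Note that $|\mathcal A|+|\mathcal B|=d(L,O)\le S(L)+S(O)$. The counts in Lemma 1 give $\sum z_M|M|\le12\,d(L,O)+S(O)$.

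Each cell is moved with total weight at most 6, so pairs inside cells contribute at most $12S(O)$ to $\sum z_M\kappa(F_M)$. In the first family, the expected number of unordered pairs in different cells that are moved together is at most $S(O)+|\mathcal B|$. In the second family it is at most

$$|\mathcal B|+\sum_{\{C,C'\}}\tau|C||C'|\le|\mathcal B|+600|\mathcal A|,$$

because $t_j|C||C'|\le600|K||K'|$ for thick cells $K,K'$. This proves the first statement.

Isolating an element $v$ of $C\in O$ does not improve $O$. Hence $|C|-1\le2\sum_{u\ne v}p_{uv}\le2(B-1)$, and so $|C|\le2B$. A selection made for $A\in L$ contains at most $600|A|$ elements. All moves of the second family are therefore admissible.

For the first family, fix a pair in cells $K\ne K'$. Condition on $i$ and on the representatives of $K$ and $K'$. This determines the blocks $X$ whose moves change the pair. For each such block, $\mathbb E|Y_X|\le|K|+|K'|+|X|\le5B$. By Markov's inequality, $|Y_X|>m$ with probability at most $\eta$. Summing over pairs gives the second statement. □

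**Lemma 3.** *Let $g^*$ be the $\eta$-gain of the move returned by BBM. Then $g^*\ge0$, and every admissible test move $M$ satisfies*

$$g^*\ge g(M)-\eta|M|-4\eta\,\kappa(F_M).$$

**Proof.** Let $U_1,U_2,\dots$ be disjoint unions of cells inside $F_M$, in nonincreasing order of size. For $j\le t$, estimate $\phi(U_j)$ by the sample vector with $s=|U_j|$ and $t$ independent uniform elements of $U_j$. The expected squared error is

$$\frac1t\sum_{u,v\in U_j}\big(1+\eta-\langle\phi(u),\phi(v)\rangle\big)\le\frac2t\,\kappa(U_j).$$

For $j>t$ use the estimate $0$, whose squared error is at most $2|U_j|^2\le\frac2t|U_j|\sum_{l\le t}|U_l|$. These bounds involve disjoint sets of pairs. Some choice of samples thus has total squared error at most $2\kappa(F_M)/t$.

Apply this once to the new blocks of $M$, and once to the sets $A\cap F_M$ for $A\in L$. For the resulting centers, $M$ is a feasible assignment in which the last sum in (3) is at most $4\eta\kappa(F_M)$. That sum is nonnegative for the assignment that BBM finds, which proves the inequality. The same argument for the empty move gives $g^*\ge0$. □

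Multiply the inequality of Lemma 3 by $z_M$ and sum over the admissible test moves. Lemmas 1 and 2, together with $g(M)\le|M|$ for the inadmissible moves, yield the following.

**Corollary 1.** *For an absolute constant $c$, every probability vector $\mu$ and every partition $L^*$,*

$$S(L)\le\tfrac76S(L^*)+c\eta\big(S(L)+S(L^*)\big)+ng^*.$$

To prove Theorem 1, take uniform weights and $B=n$. Start from any partition and apply BBM while $g^*>0$. Each move lowers the integer $\sum_id(L,\pi_i)$, so there are at most $kn^2$ moves. At the end, Corollary 1 gives the ratio $(7/6+c\eta)/(1-c\eta)$, which is at most $7/6+\varepsilon$ for small $\eta$. □

## 5. Approximating Every Distance

### 5.1. *The Algorithm*

Corollary 1 holds for all weights, so we can keep shifting weight toward the inputs that are served worst. This works only if each step changes the distances by little. We therefore use BBM on elements that lie in small blocks, and move the other elements one at a time. The terms in the following outline are defined in Sections 5.2–5.4.

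**Algorithm 2.** Reweighted-Block-Moves (RBM)

(1) Enumerate an integer $R\le n^2$ and a panel $J$ of at most $1+1/\varepsilon$ inputs.

(2) Divide the elements into small and big ones, and compute the labels available to the big loose elements.

(3) Draw a sample of big loose elements. Enumerate the labels of the sampled and the frozen elements.

(4) For each choice, run the reweighted search.

(5) Return an input if it meets all the bounds. Otherwise return the partition found that minimizes $\max_i d(\pi,\pi_i)/r_i$.

**Theorem 2.** *For every fixed $\varepsilon>0$, SC can be approximated within $7/6+\varepsilon$, with probability at least $1/2$, in time polynomial in $n$ and $k$.*

The proof consists of Lemmas 4–7. From now on $O$ is an arbitrary target partition. Put $d_i=d(O,\pi_i)$ and $R=\min_id_i$. If $R=0$ then $O$ is an input, so assume $R\ge1$.

We take a rational $\varepsilon\le1/8$ and obtain a factor that tends to $7/6$ as $\varepsilon\to0$. Constants, including those in asymptotic notation, may depend on $\varepsilon$ only. Put $q=\lceil\ln(2k)/\varepsilon\rceil$.

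### 5.2. *Simplifying the Target*

We will modify $O$ in stages. Given a set $J$ of inputs, called the *panel*, a change in the status of a pair (together or apart) is *free* if all panel members give the pair its new status. Other changes are *paid*. The next lemma is the argument of [10], applied to pairs.

**Lemma 4.** *There is a panel $J$ containing an input at distance $R$ from $O$, with $|J|\le1+1/\varepsilon$ and $\sum_{j\in J}d_j\le W_0:=2R/\varepsilon^2$, that has the following property. If $O'$ arises from $O$ with at most $\varepsilon R$ paid changes, then $d(O',\pi_i)\le(1+2\varepsilon)d_i$ for all $i$.*

**Proof.** Start with a closest input. Let $E$ be the set of pairs on which every panel member disagrees with $O$, so that $|E|\le R$. While some $\pi_i$ agrees with $O$ on more than $\varepsilon d_i$ pairs of $E$, add it to $J$. Such an input has $d_i<R/\varepsilon$, and adding it shrinks $E$ by more than $\varepsilon R$. This gives the bounds on $J$.

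If $O'$ differs from $O$ on a pair outside $E$, the last change of that pair was paid. These pairs raise the distance to $\pi_i$ by at most $\varepsilon R$. The pairs in $E$ raise it by at most $\varepsilon d_i$. □

A pair is *disputed* if the panel is not unanimous on it. The panel of Lemma 4 has at most $W_0$ disputed pairs, and RBM discards choices of $(R,J)$ with more.

Let $H(v)=\bigcup_{j\in J}\pi_j(v)$ and $h(v)=|H(v)|$. Separating $u$ from $v$ is paid only if $u\in H(v)$. The *atom* of $v$ is $\bigcap_{j\in J}\pi_j(v)$, and $H$ is constant on each atom.

Put $\delta=\varepsilon^3/32$. An atom $K$ is a *core* if $|H(K)\setminus K|\le\delta|K|$, and elements outside cores are *loose*. Two cores cannot share a panel block, since each would be smaller than the other. A loose element $v$ belongs to at least $\delta h(v)/2$ disputed pairs, so

$$\sum_{v\text{ loose}}h(v)\le W:=4W_0/\delta=\Theta(R). \tag{5}$$

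Given a threshold $\Delta$, call $v$ *big* if $h(v)>\Delta$ and *small* otherwise. Let $Z$ be the set of big loose elements. We will construct *slots* $f$, each with a *range* $Z_f\subseteq Z$. A *labeling* $x$ gives each $v\in Z$ one of the following labels:

- a big core $K$ with $v\in H(K)$;
- a slot $f$ with $v\in Z_f$;
- the label "alone".

It defines a partition $P(x)$ of the big elements. Each core forms a block together with the elements labeled by it. The elements labeled $f$ form a block $Y_f(x)$, and the others are singletons.

**Lemma 5.** *There is a constant $Q\ge1$ with the following property. For any $\Delta_0>0$, a threshold $\Delta\in[\Omega(\Delta_0),\Delta_0]$ and a set of slots can be computed from the panel in polynomial time, such that:*

(a) *each $v\in Z$ has at most $Q$ available labels, and $|Z_f|\le Qh(v)$ whenever $v\in Z_f$;*

(b) *for the panel of Lemma 4, at most $\varepsilon R$ paid changes turn $O$ into $P(x^*)\cup L^*$, where $x^*$ is a labeling and $L^*$ partitions the small elements into blocks of size at most $Q\Delta$.*

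**Proof.** We use four stages, each with at most $\varepsilon R/4$ paid changes.

*Stage 1: cores.* For a core $K$, if some $C\in O$ has $|C\triangle K|<|K|/2$, put $K^+=K\cup(C\cap H(K))$. Otherwise put $K^+=K$. In the first case $K$ contains more than half of $C$, and $K^+\setminus K$ consists of loose elements. Hence the sets $K^+$ are disjoint. Make each of them a block.

In the first case, the paid pairs lie in

$$(K\setminus C)\times(H(K)\setminus K)\quad\text{or}\quad(K^+\setminus K)\times(C\setminus K),$$

and there are at most $\delta|K||C\triangle K|$ of them. In the second case there are at most $\delta|K|^2$. Either number is at most $2\delta\sum_{v\in K}|O(v)\triangle K|$. For every pair counted in this sum, some panel member disagrees with $O$. The total is thus at most $4\delta W_0=\varepsilon R/4$.

*Stage 2: separating small from big.* Let $\Lambda\ge2$ be an integer constant. Suppose $u\in H(v)$ and $h(v)>\Lambda h(u)$. Then $u$ lies in a panel block of $v$ of size less than $h(v)/\Lambda$, and in particular $v$ is loose. By (5), there are at most $|J|W/\Lambda$ such pairs.

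A pair with $u\in H(v)$ and $h(u)<h(v)\le\Lambda h(u)$ is disputed. It is separated by at most one of the thresholds $\Delta_0\Lambda^{-l}$, $0\le l<\Lambda$.

Let $\Delta$ be the threshold among these that separates the fewest pairs with $u\in H(v)$. It separates at most $(|J|W+W_0)/\Lambda$ of them, which is at most $\varepsilon R/4$ for large $\Lambda$. Split every block into its small and big parts.

Each block $C$ without a core now consists of loose elements from one block of $O$. Comparing $O$ with its closest input gives

$$\sum_{C\text{ without a core}}|C|^2\le\sum_{v\text{ loose}}|O(v)|\le W+2R. \tag{6}$$

*Stage 3: small elements.* Let $\delta_1\in(0,1)$ be a small constant. Break into singletons every block $C$ of small elements with $|C|>\Delta/\delta_1$. Such a block has no core, and the number of its paid changes is at most $|C|\Delta\le\delta_1|C|^2$. Now apply (6).

*Stage 4: slots.* A *piece* is a nonempty intersection of $Z$ with a panel block. Two pieces $X,X'$ are *neighbors* if $|X\cap X'|\ge\delta_2\max(|X|,|X'|)$, for another small constant $\delta_2$. This graph has degree at most $|J|/\delta_2$, and the sizes of neighbors differ by a factor of at most $1/\delta_2$.

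Put $a=\lceil|J|/\delta_1\rceil$. Give each piece $\lceil1/\delta_1\rceil$ slots, whose range is the union of the pieces within graph distance $a$ of it. Each element lies in $|J|$ pieces and has at most $|J|$ available cores, so (a) holds for a large enough $Q\ge1/\delta_1$.

Let $C$ be a block of big elements without a core. Call a piece $X$ *heavy* for $C$ if $|X\cap C|\ge\delta_1\max(|X|,|C|)$. There are at most $a$ heavy pieces, each of size at most $|C|/\delta_1$. Isolate every element of $C$ that lies in no heavy piece, or in two heavy pieces that are not neighbors. Divide the rest of $C$ according to the connected components of the graph induced on the heavy pieces.

A paid pair $u,v$ shares a piece. For each $v$, at most $|J|\delta_1(|C|+h(v))$ elements of $C$ share a non-heavy piece with it. If the shared piece is heavy, then $u$ or $v$ was isolated for the second reason, and at most $a^2\delta_2|C|/\delta_1$ elements are isolated in this way. By (5) and (6), the number of paid changes is at most

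$$|J|\delta_1(2W+2R)+(a^2\delta_2/\delta_1)(W+2R).$$

This is at most $\varepsilon R/4$ if we choose first $\delta_1$ and then $\delta_2$ small enough.

Finally, give each component a slot of one of its pieces. A piece is heavy for at most $1/\delta_1$ blocks, so the slots can be chosen distinct. This defines $x^*$. □

Choose a constant $\eta\in(0,1]$ with $c\eta\le\varepsilon$ and $8\eta QW\le\varepsilon R$, where $c$ is from Corollary 1. Apply Lemma 5 with a rational $\Delta_0$ satisfying $\theta R/(2q)\le\Delta_0^2\le\theta R/q$. The small constant $\theta$ is fixed in Section 5.4. Then $W/\Delta^2=O(q)$.

### 5.3. *Estimating the Distances*

Put $B=Q\Delta/\varepsilon$. Restrict $\pi_i$ to the small elements, and break its blocks of size greater than $B$ into singletons. Call the result $\pi_i'$.

**Lemma 6.** *In randomized polynomial time one can list families of functions*

$$D_i(x,L)=U_i(x)+d(L,\pi_i'),\qquad i=1,\dots,k,$$

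*where $x$ is a labeling and $L$ partitions the small elements, such that:*

(a) *$U_i(x)\ge0$ and $d(P(x)\cup L,\pi_i)+\varepsilon R\le D_i(x,L)=O(n^2)$;*

(b) *$U_i(x)$ equals $\frac12\sum_f|Y_f(x)|^2$ plus an affine function of the label indicators, and relabeling $v$ changes it by at most $8Qh(v)$;*

(c) *for the panel of Lemma 4, with probability at least $1/2$ some family has $D_i(x^*,L^*)\le(1+11\varepsilon)d_i$ for all $i$.*

**Proof.** We first estimate the vectors $y_{fi}=\phi_i(Y_f(x^*))$; there is nothing to estimate if $Z$ is empty. Let $W_Z=\sum_{v\in Z}h(v)\le W$. Draw $v_1,\dots,v_N$ independently from $Z$ with probabilities $h(v)/W_Z$, and enumerate their labels. For each enumerated choice put

$$\hat y_{fi}=\frac{W_Z}{N}\sum_{l:\,v_l\text{ labeled }f}\frac{\phi_i(v_l)}{h(v_l)} .$$

Let $c_{fi}$ be the coordinatewise minimum of $\hat y_{fi}$ and $\phi_i(Z_f)$.

Consider the choice that agrees with $x^*$. The estimate is unbiased, and

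$$\mathbb E\|\hat y_{fi}-y_{fi}\|^2\le\frac WN\sum_{v\in Z_f}\frac1{h(v)}\le\frac{QW}N .$$

Let $G_i=\sum_f|Z_f|\,\|\hat y_{fi}-y_{fi}\|$. Since $\sum_f|Z_f|\le Q|Z|\le QW/\Delta$, we have

$$\mathbb EG_i\le QW\sqrt{\frac{QW}{N\Delta^2}} .$$

Replacing one draw changes $G_i$ by at most $2QW/N$. Take $N$ to be a sufficiently large constant times $q$. Then $\mathbb EG_i\le\varepsilon R/2$, and McDiarmid's bounded differences inequality gives

$$\Pr[G_i>\varepsilon R]\le\exp\Big(-\frac{\varepsilon^2R^2N}{8Q^2W^2}\Big)\le\frac1{2k}.$$

Also $\|c_{fi}-y_{fi}\|\le\min\{|Z_f|,\|\hat y_{fi}-y_{fi}\|\}$. Hence, with probability at least $1/2$,

$$\sum_f\|c_{fi}-y_{fi}\|^2\le\varepsilon R\quad\text{for all }i. \tag{7}$$

The enumeration has at most $Q^N=(2k)^{O(1)}$ choices.

We now define $D_i$. Start from $d(P(x)\cup L,\pi_i)$, written as $e_i$ plus a term $\pm1$ for each pair co-clustered in $P(x)\cup L$. Make four changes.

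1. Omit the terms for pairs of loose elements labeled by the same core. There are at most $\sum_K|H(K)\setminus K|^2\le\delta\sum_K|K||H(K)\setminus K|\le\delta W_0\le\varepsilon R$ such terms.
2. Add $\sum_f\|\phi_i(Y_f(x))-c_{fi}\|^2$.
3. Replace the distance on the small elements by its upper bound $d(L,\pi_i')+b_i$, where $b_i$ is the number of pairs broken in forming $\pi_i'$.
4. Add $2\varepsilon R$.

Statement (a) follows, since the sum in change 2 is at most $\sum_f|Z_f|^2\le Qn^2$. That sum cancels the terms $-\|\phi_i(Y_f(x))\|^2$ of (2), which gives the form in (b). Entering or leaving a core changes $U_i$ by at most $|K|\le h(v)$. Entering or leaving a slot changes it by at most $4|Z_f|\le4Qh(v)$. This proves (b).

For (c), let $O'=P(x^*)\cup L^*$, and let $b_i^*$ count the broken pairs that are together in $L^*$. The blocks of $L^*$ have size at most $\varepsilon B$, so $b_i^*\le\varepsilon b_i$. Moreover $b_i-b_i^*\le d(O',\pi_i)$. Change 3 therefore adds $2b_i^*\le4\varepsilon\,d(O',\pi_i)$. By (7) and Lemmas 4 and 5,

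$$D_i(x^*,L^*)\le(1+4\varepsilon)(1+2\varepsilon)d_i+4\varepsilon R\le(1+11\varepsilon)d_i.\qquad\square$$

### 5.4. *Reweighted Search*

Call $v\in Z$ *frozen* if $h(v)>\theta\Delta^2$, and *movable* otherwise. By (5), there are $O(q)$ frozen elements, so their labels can be enumerated in polynomial time. Movable elements exist only if $\Delta>1/\theta$. Their number is then at most $W/\Delta\le\theta W$.

A *step* is one of two operations.

- An admissible move of $L$, for the inputs $\pi_i'$ and the parameters $\eta,B$. Its size is at most $1200(5B/\eta)^2$.
- A relabeling of one movable element $v$. We define its size to be $8Qh(v)$.

A step changes each $D_i$ by at most its size. Fix $\theta$ so small that every step has size at most $\eta\varepsilon R/q$, and $\theta W\le\varepsilon R$. This is possible because $Q$ and $\eta$ do not depend on $\theta$.

Let $r_1,\dots,r_k$ be positive rationals. The search starts with $L$ consisting of singletons and all movable elements alone. In each round it sets

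$$\mu_i\ \propto\ D_i^{\,q-1}/r_i^{\,q},\qquad\sum_i\mu_i=1 .$$

The $\eta$-gain of a step is the decrease of $D=\sum_i\mu_iD_i$, with $\mu$ held fixed, minus $\eta$ times its size. The search examines all relabelings and, if there are small elements, the move returned by BBM. It takes a step of $\eta$-gain at least $\varepsilon R/n$ if it finds one. Otherwise it returns $\pi=P(x)\cup L$ and the current $\mu$.

Call the choices in RBM *correct* if $R$ and $J$ are those of Lemma 4, the family satisfies the inequality in Lemma 6(c), and the frozen labels agree with $x^*$. Correctness does not depend on $r$.

**Lemma 7.** *The search stops in polynomial time. For correct choices, its output satisfies*

$$\max_i\frac{d(\pi,\pi_i)}{r_i}\le\alpha_\varepsilon\,\frac{\sum_i\mu_id_i}{\sum_i\mu_ir_i}, \tag{8}$$

*where $\alpha_\varepsilon\to7/6$ as $\varepsilon\to0$.*

**Proof.** Let $\Phi=\sum_i(D_i/r_i)^q$. Since $D_i\ge\varepsilon R$, a step multiplies $D_i$ by some $1+u_i$ with $q|u_i|\le\eta$. Thus

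$$(1+u_i)^q\le e^{qu_i}\le1+qu_i+\eta q|u_i| .$$

A step of $\eta$-gain $g$ therefore lowers $\Phi$ by at least $qg\Phi/D$. Each accepted step multiplies $\Phi$ by $1-\Omega(q/n^3)$. By Lemma 6(a), $\Phi$ varies by a factor of at most $O(n^2)^q$. Hence there are polynomially many rounds.

Now fix the final $\mu$. Put $U=\sum_i\mu_iU_i$, $S(L)=\sum_i\mu_id(L,\pi_i')$ and $D^*=U(x^*)+S(L^*)$.

For each movable $v$ with $x_v\ne x_v^*$, consider relabeling $v$ to $x_v^*$. By Lemma 6(b), $U$ is a convex quadratic in the label indicators. The first-order decreases of these relabelings thus sum to at least $U(x)-U(x^*)$. Each actual decrease falls short of its first-order value by at most 1. None of these steps was accepted, so

$$U(x)-U(x^*)\le\varepsilon R+8\eta QW+\theta W\le3\varepsilon R .$$

The move of BBM was not accepted either, so Corollary 1 gives

$$S(L)\le\tfrac76S(L^*)+\varepsilon\big(S(L)+S(L^*)\big)+\varepsilon R .$$

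Adding these inequalities and using $U\ge0$, we get $(1-\varepsilon)D\le(\frac76+\varepsilon)D^*+4\varepsilon R$. Here $D^*\le(1+11\varepsilon)\sum_i\mu_id_i$ and $R\le\sum_i\mu_id_i$.

Finally, put $a_i=D_i/r_i$. Hölder's inequality gives

$$\frac{D}{\sum_i\mu_ir_i}=\frac{\sum_ia_i^q}{\sum_ia_i^{q-1}}\ge k^{-1/q}\max_ia_i\ge e^{-\varepsilon}\max_i\frac{d(\pi,\pi_i)}{r_i}.$$

Thus (8) holds with $\alpha_\varepsilon=e^{\varepsilon}\big[(\frac76+\varepsilon)(1+11\varepsilon)+4\varepsilon\big]/(1-\varepsilon)$. □

For an instance of SC we have $d_i\le r_i$, so the right side of (8) is at most $\alpha_\varepsilon$. RBM examines polynomially many choices, and with probability at least $1/2$ one of them is correct. Rescaling $\varepsilon$ proves Theorem 2. □

### 5.5. *Norms of the Distances*

A norm $\Psi$ on $\mathbb R^k$ is *monotone* if $0\le y\le y'$ implies $\Psi(y)\le\Psi(y')$. Examples are the largest distance and the sum of the $j$ largest distances.

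**Corollary 2.** *Let $\Psi$ be a monotone norm with a polynomial-time oracle for its value and a subgradient. For every fixed $\varepsilon>0$, the minimum of $\Psi(d(\pi,\pi_1),\dots,d(\pi,\pi_k))$ can be approximated within $7/6+\varepsilon$, in polynomial time and with probability at least $1/2$.*

**Proof.** Let $O$ be optimal, with value $V$. We may assume that $O$ is not an input. The best input has value in $[V,2V]$, so we can enumerate a constant number of candidates including some $V'\in[V,(1+\varepsilon)V]$.

The box $\prod_i[(1-\varepsilon)d_i,d_i]$ has volume at least $\varepsilon^k$. It lies in the convex set

$$\{r\in[1/2,n^2]^k:\Psi(r)\le V'\}.$$

For each candidate $V'$ and each choice in RBM, run the ellipsoid method for polynomially many iterations. A query point $r$ outside this convex set is separated using the coordinate bounds or the oracle. At a query point inside it, run the reweighted search.

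If $\max_id(\pi,\pi_i)/r_i\le\alpha_\varepsilon/(1-\varepsilon)$, then $\pi$ has value at most $\alpha_\varepsilon V'/(1-\varepsilon)$, and we stop. Otherwise, for correct choices, (8) gives $\sum_i\mu_ir_i<(1-\varepsilon)\sum_i\mu_id_i$. The vector $\mu$ then separates $r$ from the box. By the volume bound, a run with correct choices and the right $V'$ must stop within polynomially many iterations. Return the best partition found, including the inputs, and rescale $\varepsilon$. □

## 6. Discussion and Future Work

The factor 2 obtained by choosing an input can be replaced by $7/6+\varepsilon$ for all $k$ distances at once. The result is theoretical. The exponents in our running times grow quickly as $\varepsilon$ decreases, and for the median alone the algorithm of [5] is much faster.

We do not claim that $7/6$ is optimal, either for SC or for the sum alone. Lemma 1 groups only those optimal blocks that meet a common current block, and larger groups may give a smaller constant. It also remains to remove the sampling from Lemma 6, and to decide whether meeting all the distance bounds is harder than approximating their sum.
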